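# Avoiding the Tyrannies of Aggregation and Non-Aggregation with a Single Reversal: An Implicit Poverty Index and a Characterization of the Total–Average Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which social orderings avoid both the tyranny of aggregation and the tyranny of non-aggregation. Under standard axioms, such an ordering must reverse some judgments when the population is replicated. I require only that no judgment be reversed twice. Together with anonymity, strong Pareto, Pigou-Dalton transfer, ratio aggregation, and minimal non-aggregation, this yields a continuous poverty index on the profiles that contain a poor person and a sufficient share of rich persons. Between such profiles, the gain per rich person needed to offset greater poverty grows in proportion to the population, whereas any other difference can be offset by a bounded gain. Neither continuity nor separability is assumed. When both are added, the axioms characterize, on all profiles, a class of rules that add a weighted total shortfall below one endogenous threshold to an average of transformed well-being. A minimal invariance condition then singles out the formula of Sakamoto (2025).

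# 1. Introduction

This study examines what a social ordering must look like if it respects the principles of aggregation and non-aggregation together. *Aggregation* says that large gains to many people can outweigh a slight loss to one. *Non-aggregation* says that slight losses to the rich, however many they are, cannot outweigh a large gain to one poor person. The second principle expresses the intuition behind the transmitter-room example of Scanlon (1998).

Fleurbaey and Tungodden (2010) proved that weak forms of the two principles conflict under weak Pareto, Pigou-Dalton transfer, and replication invariance. Subsequent work has looked for attractive rules that violate the last axiom. Asheim and Zuber (2022) study rank discounting. Sakamoto (2025) shows that rank discounting fails a natural condition, *ratio aggregation*, which lets a fixed share of the population prevail over one person. He proposes instead a weighted sum of the total shortfall below a threshold and average well-being. He also lists several variants, and leaves open both their axiomatic basis and the question of which class should be chosen (see his footnote 13).

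The obstacle to an answer is that, once replication invariance is discarded, almost nothing connects the orderings at different population sizes. This study therefore keeps part of that axiom. If a policy is right for a town, and also right for a continent of the same composition, it should not be wrong for a country of that composition. I call this requirement *single reversal*. Every replication-invariant ordering satisfies it. Since the two principles force at least one reversal, it allows the smallest feasible number.

The requirement applies the ideas of intermediate preferences (Grandmont 1978) and single-crossing differences (Kartik et al. 2024) to population size. It mentions no threshold, total, or average. Nevertheless, all three emerge when it is combined with the two principles.

The paper makes four contributions, all under anonymity, strong Pareto, Pigou-Dalton transfer, the two principles, and single reversal. First, on profiles with a poor person and sufficiently many rich persons, every such ordering contains a continuous and ordinally unique poverty index. Poverty is counted in total and the gains of the rich per head (Proposition 1). Second, if the ordering is continuous, replication changes a judgment between those profiles only in favor of the one with less poverty (Proposition 2). Third, if it is also separable, it is what I call a *total–average rule* on the whole domain, and every such rule satisfies the axioms (Proposition 3). This answers Sakamoto's question for single-reversal orderings in the generalized utilitarian family. Fourth, his piecewise linear formula is the only form of total–average rule that is invariant under some nontrivial positive affine transformation of well-being (Proposition 4).

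# 2. Notation and Definitions

A population is a set $N=\{1,\dots,n\}$ with $n\ge3$, and a profile is a vector $u\in\mathbb R^n$. Let $U=\bigcup_{n\ge3}\mathbb R^n$, with the disjoint union topology. The coordinates of $u$ in increasing order are $u_{[1]}\le\dots\le u_{[n]}$. The profile $u+\varepsilon$ adds $\varepsilon$ to every coordinate. The indicator vectors of a person $i$ and a set $M$ are $e_i$ and $e_M$. The $k$-fold replica of $u$ is $k*u=(u,\dots,u)$.

A *social ordering* $\succcurlyeq$ is complete and transitive on each $\mathbb R^n$. It need not compare profiles of different sizes. I write $u\succcurlyeq_k v$ for $k*u\succcurlyeq k*v$, and similarly $u\succ_k v$, and I call $k$ the *scale*. The following axioms are imposed for every $n$ and all profiles in $\mathbb R^n$. The first five are standard.

**Anonymity.** If $v$ is a permutation of $u$, then $u\sim v$.

**Strong Pareto.** If $u_i\ge v_i$ for all $i$ and $u\ne v$, then $u\succ v$.

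**Pigou-Dalton Transfer.** If $\varepsilon>0$, $v=u-\varepsilon e_i+\varepsilon e_j$, and $v_i\ge v_j$, then $v\succcurlyeq u$.

**Continuity.** The sets $\{v:v\succcurlyeq u\}$ and $\{v:u\succcurlyeq v\}$ are closed.

**Separability.** If $u_i=v_i$, then $u\succcurlyeq v\leftrightarrow u+xe_i\succcurlyeq v+xe_i$ for all $x\in\mathbb R$.

Next come the two principles, whose parameters do not depend on $n$. The first lets a gain of $\alpha$ to one worst-off poor person outweigh a loss of $\beta$ to any number of best-off rich persons.[^1]

**Minimal Non-Aggregation (Fleurbaey and Tungodden 2010).** There exist $\theta_r>\theta_p>0$ and $\alpha>\beta>0$ such that $v\succcurlyeq u$ whenever, for some $i$ and $M\subseteq N\setminus\{i\}$,

- $u_i=u_{[1]}$ and $\theta_p\ge v_i\ge u_i+\alpha$;
- $u_j=u_{[n]}\ge\theta_r$ and $v_j=v_{[n]}\ge u_j-\beta$ for all $j\in M$;
- $v_h=u_h$ for all other $h$.

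The second lets a gain of $\gamma$ to a share $\lambda$ of the population outweigh a loss of $\delta$ to one person.

**Ratio Aggregation (Sakamoto 2025).** There exist $\lambda\in(0,1)$ and $\gamma>\delta>0$ such that $v\succcurlyeq u$ whenever, for some $i$ and $M\subseteq N\setminus\{i\}$ with $|M|\ge\lambda n$,

- $v_i\ge u_i-\delta$;
- $v_j\ge u_j+\gamma$ for all $j\in M$;
- $v_h=u_h$ for all other $h$.

I refer to anonymity, strong Pareto, Pigou-Dalton transfer, and these two principles as the *basic axioms*. They do not include continuity or separability.

Replication invariance says that the ranking of $k*u$ and $k*v$ is independent of $k$. The new axiom allows a strict judgment to be overturned as $k$ grows, but not to be restored afterwards.

**Single Reversal.** If $k<l<m$, $u\succ_k v$, and $u\succ_m v$, then $u\succcurlyeq_l v$.

To describe the profiles at which both principles apply, fix parameters for which they hold. Let $R(u)=\{j:u_j>\theta_r\}$ be the set of rich persons. The set of *divided profiles* is

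$$D=\bigcup_{n\ge 3}\{u\in\mathbb R^n: u_{[1]}<\theta_p-\alpha,\ |R(u)|\ge\lambda n\}.$$

It is open, and it is closed under replication. Two divided profiles of the same size are *alike* if they have the same rich persons and agree for everyone else. For $u\in D$ and $t\ge0$, the profile

$$u^t=u+te_{R(u)}$$

gives an extra $t$ to each rich person. Thus $u$ and $u^t$ are alike.

**Poverty Index.** A *poverty index* is a continuous function $P:D\to\mathbb R$ with the following properties within $D$.

- Permutations and replications leave $P$ unchanged.
- Pareto improvements and Pigou-Dalton transfers do not raise $P$.
- A gain to a worst-off person strictly lowers $P$.
- Profiles that are alike have the same value (the *focus* property).

The proofs use three published theorems.

1. A complete preorder with closed upper and lower contour sets on a second countable space has a continuous real representation (Debreu 1964).
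2. A continuous, strongly Paretian, separable ordering of $\mathbb R^n$, $n\ge3$, is represented by a sum of continuous functions of the coordinates. These are unique up to additive constants and a common positive factor (Debreu 1960).
3. For a preorder with closed graph on a locally compact, separable metrizable space, there is a continuous real function that weakly increases along the preorder and strictly increases along its strict part (Levin 1983).

[^1]: The formula displayed in Sakamoto (2025) asks $i$ to be worst off *after* the gain. His proofs apply the axiom when $i$ is worst off *before* the gain, possibly tied with others, and I follow the proofs. Under the displayed formula, minimum plus average well-being would satisfy both principles and replication invariance. Lemma 1 and Propositions 1 and 2 use the reading adopted here. Propositions 3 and 4 hold under either reading, with the same proofs.

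# 3. Representation and Characterization Results

I begin with two bounds on the rate at which the rich are traded against everyone else. The second is a quantitative form of the replication argument of Fleurbaey and Tungodden (2010).

**Lemma 1.** *Suppose that $\succcurlyeq$ satisfies the basic axioms, and let $u\in D\cap\mathbb R^n$.*

*(i) Let $d>0$ and let $w,w'\in\mathbb R^n$ satisfy $|w_j-w'_j|\le d$ for all $j$. If $t\ge d+n\gamma\lceil kd/\delta\rceil$, then $w+te_{R(u)}\succcurlyeq_k w'$.*

*(ii) If $u_i=u_{[1]}$ and $\varepsilon>0$, there is $c>0$ such that $u+\varepsilon e_i\succ_k u^{ck}$ for all large $k$.*

Proof. Both parts use the fact that finitely many Pigou-Dalton transfers bring all members of a group to the group's mean.

(i) Start from $k*w'$. For each $j\notin R(u)$, take $kd$ from one copy of $j$ in $\lceil kd/\delta\rceil$ equal steps. At each step, give $\gamma$ to all copies of the members of $R(u)$. There are at least $\lambda kn$ of these, so each step is a weak improvement by ratio aggregation. Then equalize the copies of $j$ at $w'_j-d\le w_j$.

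At the end, each copy of $h\in R(u)$ has at most $w'_h+n\gamma\lceil kd/\delta\rceil\le w_h+t$. Strong Pareto gives the claim.

(ii) By strong Pareto, assume $\varepsilon<\alpha$. Put $l=\lfloor k\varepsilon/(2\alpha)\rfloor<k$. Let $z$ be obtained from $k*u$ by placing every rich person at $\theta_r+l\beta$.

Starting from $z$, repeat the following $l$ times: give $\alpha$ to a copy of $i$ that has not yet gained, and take $\beta$ from every copy of a member of $R(u)$. The gainer starts as a worst-off person and ends below $\theta_p$. The losers stay at or above $\theta_r$, and all others are at or below $\theta_r$. Hence minimal non-aggregation applies at every step.

Finally, equalize the copies of $i$ at $u_i+l\alpha/k<u_i+\varepsilon$. The result is Pareto dominated by $k*(u+\varepsilon e_i)$, so $k*(u+\varepsilon e_i)\succ z$. With $c=\beta\varepsilon/(4\alpha)$, the inequality $\theta_r+l\beta\ge u_{[n]}+ck$ holds for large $k$, and then $z\succcurlyeq k*u^{ck}$. ∎

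The lemma shows that one reversal is unavoidable. For large $t$, the profile $u^t$ is better than $u+\varepsilon e_i$ at scale 1 and worse at all large scales. The first main result describes what follows if no second reversal occurs.

**Proposition 1.** *Suppose that a social ordering satisfies the basic axioms, and satisfies single reversal for pairs in $D$. Then there is a poverty index $P$, unique up to a strictly increasing transformation, such that the following hold for all $u,v\in D$ of the same size.*

*(a) $P(u)\le P(v)$ iff there is $t\ge0$ such that $u^t\succcurlyeq_k v$ for every $k$.*

*(b) If $P(u)<P(v)$, there are $C>c>0$ such that*

$$v^{Ck}\succ_k u\succ_k v^{ck}\quad\text{for all large }k.$$

Proof. Write $u\succ_\infty v$ if $u\succ_k v$ for all large $k$. This relation is transitive. For $u,v\in D$ of the same size, define

$$u\trianglerighteq v\ \leftrightarrow\ u+\varepsilon\succ_\infty v-\varepsilon\ \text{ for all }\varepsilon>0.$$

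By strong Pareto, it suffices to check small $\varepsilon$, for which the perturbed profiles remain in $D$. The main task is to show that $\trianglerighteq$ is transitive, since the closure of a transitive relation need not be.

*Step 1: Elementary properties.* For pairs in $D$, single reversal gives

$$u\succ_k v\text{ for infinitely many }k\ \rightarrow\ u\succcurlyeq_k v\text{ for all large }k. \tag{1}$$

Hence one of any two such profiles is weakly better at all large scales. By strong Pareto, $\trianglerighteq$ is complete.

Clearly $u\trianglerighteq v$ implies $j*u\trianglerighteq j*v$. The converse follows by applying (1) to $u+\varepsilon/2$ and $v-\varepsilon/2$ and then using strong Pareto.

The relation is closed. Indeed, if $u'\trianglerighteq v'$ and $u',v'$ are within $\varepsilon/2$ of $u,v$ in each coordinate, then $u+\varepsilon\succ_\infty v-\varepsilon$.

If $w,w'\in D$ are alike, Lemma 1(ii) and strong Pareto give $w+\varepsilon\succ_\infty w'$ for every $\varepsilon>0$. Suppose that $u\trianglerighteq v$, that $u',u$ are alike, and that $v',v$ are alike. Small common shifts preserve likeness, so for small $\varepsilon$,

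$$u'+2\varepsilon\succ_\infty u+\varepsilon\succ_\infty v-\varepsilon\succ_\infty v'-2\varepsilon.$$

Thus $u'\trianglerighteq v'$. I call this the focus property of $\trianglerighteq$.

*Step 2: $u\trianglerighteq v$ iff some $t\ge0$ satisfies $u^t\succcurlyeq_k v$ for every $k$.* If such a $t$ exists, then $u^t\trianglerighteq v$ by strong Pareto, and $u\trianglerighteq v$ by focus.

Conversely, let $u\trianglerighteq v$ in $D\cap\mathbb R^n$, and put $B=\delta+n\gamma$. By Lemma 1(i), choose $s\ge0$ with $u^s\succcurlyeq v^B$. By focus, $u^s\trianglerighteq v^B$.

Fix $k$, and choose $0<\varepsilon\le\delta/k$ so that $u^s+\varepsilon$ and $v^B-\varepsilon$ lie in $D$. The first of these profiles is strictly better than the second at scale 1 and at all large scales. By single reversal, it is weakly better at scale $k$. Two applications of Lemma 1(i), with $d=\varepsilon$ and $t=B$, supply the outer comparisons in

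$$u^{s+B}\succcurlyeq_k u^s+\varepsilon\succcurlyeq_k v^B-\varepsilon\succcurlyeq_k v.$$

Although $\varepsilon$ depends on $k$, the number $s+B$ does not.

*Step 3: Construction of $P$.* Let $u\trianglerighteq v\trianglerighteq w$. By Step 2, some $s$ satisfies $v^s\succcurlyeq_k w$ for every $k$. By focus, $u\trianglerighteq v^s$, so some $t$ satisfies $u^t\succcurlyeq_k v^s$ for every $k$. Hence $u^t\succcurlyeq_k w$ for every $k$, and $u\trianglerighteq w$.

Extend $\trianglerighteq$ to profiles of different sizes by replicating them to a common size. By Step 1, the choice of size is irrelevant, and the extension is a closed complete preorder on $D$. By Debreu (1964), there is a continuous $P$ with

$$u\trianglerighteq v\leftrightarrow P(u)\le P(v).$$

Step 2 is now statement (a). Together with invariance under replication, it gives ordinal uniqueness.

The function $P$ is replication invariant and has the focus property. If $u\succcurlyeq_k v$ for every $k$, then $P(u)\le P(v)$. This gives the required behavior under permutations, Pareto improvements, and transfers.

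Finally, let $u_i=u_{[1]}$, $\varepsilon>0$, and $u+\varepsilon e_i\in D$. If $P(u)\le P(u+\varepsilon e_i)$, then (a) gives a fixed $t$ with $u^t\succcurlyeq_k u+\varepsilon e_i$ for every $k$. This contradicts Lemma 1(ii). Thus $P$ is a poverty index.

*Step 4: Proof of (b).* Let $P(u)<P(v)$ and $v_i=v_{[1]}$. By continuity of $P$, choose $\varepsilon>0$ so that $v'=v+\varepsilon e_i\in D$ and $P(u)<P(v')$.

Since $v'\trianglerighteq u$ fails, $u\succ_k v'$ for infinitely many $k$. By (1) and Lemma 1(ii), there is $c>0$ such that $u\succcurlyeq_k v'\succ_k v^{ck}$ for all large $k$. The bound in Lemma 1(i) grows at most linearly in $k$. Hence, for sufficiently large $C$, that lemma and strong Pareto give $v^{Ck}\succ_k u$ for every $k$. ∎

Proposition 1 leaves only two possibilities for the compensation that each rich person must receive as society is replicated. It either stays bounded or grows in proportion to the population, and a poverty index decides which. In this sense poverty is counted in total and affluence per head. The index is continuous and replication invariant, although the ordering may be discontinuous and cannot be replication invariant.

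For a continuous ordering, the index also determines the direction of every reversal within $D$. Let $\sigma_k(u,v)$ be $1$, $0$, or $-1$ according as $k*u$ is better than, indifferent to, or worse than $k*v$.

**Proposition 2.** *A social ordering satisfying the basic axioms and continuity satisfies single reversal for pairs in $D$ iff there is a poverty index $P$ such that, for all $u,v\in D$ of the same size,*

$$P(u)\le P(v)\ \rightarrow\ \sigma_k(u,v)\text{ is nondecreasing in }k. \tag{2}$$

*In this case, judgments between equally poor profiles are replication invariant. Moreover, there is a continuous, replication-invariant $G:D\to\mathbb R$ such that $\succcurlyeq$ is represented on each $D\cap\mathbb R^n$ by a function $\Phi_n(P(u),G(u))$ that is strictly increasing in its second argument.*

Proof. Condition (2) makes every sequence $\sigma_k(u,v)$ monotone, which implies single reversal for pairs in $D$.

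Conversely, take $P$ from Proposition 1. Suppose that $P(u)\le P(v)$, $k<l$, and $\sigma_k(u,v)>\sigma_l(u,v)$. If $\sigma_l(u,v)=0$, replace $v$ by $v^t$ for small $t>0$, which leaves $P(v)$ unchanged. By continuity and strong Pareto, we may therefore assume $u\succcurlyeq_k v$ and $v\succ_l u$.

For small $\varepsilon>0$, it follows that $u+\varepsilon\succ_k v$, $v\succ_l u+\varepsilon$, and $P(u+\varepsilon)<P(v)$. Proposition 1(b) gives $u+\varepsilon\succ_m v$ for large $m$, contradicting single reversal. This proves (2). When $P(u)=P(v)$, applying (2) in both directions shows that $\sigma_k(u,v)$ is constant.

For $u\in D\cap\mathbb R^n$ and $v\in D\cap\mathbb R^m$, write $u\succcurlyeq^*v$ if $P(u)=P(v)$ and $m*u\succcurlyeq n*v$. By the preceding paragraph, any common size gives the same comparison, so $\succcurlyeq^*$ is a preorder. Its graph is closed because $P$ and $\succcurlyeq$ are continuous. Let $G$ be the function supplied by Levin (1983). Since $u\sim^*k*u$, it is replication invariant.

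For profiles of the same size with $P(u)=P(v)$, we have $u\succcurlyeq v$ iff $G(u)\ge G(v)$. By Debreu (1964), $\succcurlyeq$ has a representation on $D\cap\mathbb R^n$. That representation therefore depends only on $(P,G)$ and is strictly increasing in $G$. ∎

Let us now add separability. The ordering can then be identified on all of $U$. For a concave function, a prime denotes the right derivative.

**Total–Average Rules.** A social ordering is a *total–average rule* if it is represented on each $\mathbb R^n$ by

$$V^n(u)=a_n\sum_{i:\,u_i<\theta}f(u_i)+\frac1n\sum_{i\in N}g(u_i).$$

Here $\theta\in\mathbb R$. The function $f:\mathbb R\to\mathbb R$ is concave, negative below $\theta$, and zero on $[\theta,\infty)$. The function $g:\mathbb R\to\mathbb R$ is concave and strictly increasing. None of $\theta,f,g$ depends on $n$. The weights $a_n$ are nonnegative, and

- **(T1)** $0<\liminf a_n\le\limsup a_n<\infty$;
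- **(T2)** for each $n\ge3$, $ka_{kn}$ is nondecreasing in $k$;
- **(T3)** $f'$ and $g'$ are bounded above, and $g'$ is bounded away from zero.

Any positive constant weight satisfies (T1) and (T2).

**Proposition 3.** *A social ordering satisfies anonymity, strong Pareto, Pigou-Dalton transfer, continuity, separability, ratio aggregation, minimal non-aggregation, and single reversal iff it is a total–average rule.*

Proof. *Sufficiency.* The first five axioms are immediate, since $f$ is nondecreasing. For $u,v\in\mathbb R^n$,

$$V^{kn}(k*u)-V^{kn}(k*v)=ka_{kn}\sum_i[f(u_i)-f(v_i)]+\frac1n\sum_i[g(u_i)-g(v_i)].$$

This is monotone in $k$ by (T2), so single reversal holds.

Let $f',g'\le K$, $g'\ge\kappa>0$, and $a_n\le\bar a$. A change covered by ratio aggregation alters $V^n$ by at least $\lambda\gamma\kappa-(\bar a+1)K\delta$. For any $\lambda$ and $\gamma$, this is positive when $\delta$ is small.

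For minimal non-aggregation, choose $\theta_p,\alpha>0$ with $\theta_p-\alpha<\theta$, and choose $\theta_r>\max\{\theta,\theta_p\}$. By concavity, the poor person's gain raises $V^n$ by at least

$$a_n[f(\theta_p)-f(\theta_p-\alpha)]+\tfrac1n[g(\theta_p)-g(\theta_p-\alpha)].$$

These numbers are positive, and by (T1) their infimum $\eta$ over $n$ is positive. Take $0<\beta<\min\{\alpha,\theta_r-\theta,\eta/g'(\theta)\}$. The losers then stay above $\theta$, and their losses lower $V^n$ by at most $\beta g'(\theta)<\eta$.

*Necessity.* By Debreu (1960) and anonymity, the ordering on $\mathbb R^n$ is represented by $\sum_i g_n(u_i)$ with $g_n$ continuous. Strong Pareto makes $g_n$ strictly increasing. Pigou-Dalton transfer makes it midpoint concave, and hence concave. Normalize

$$g_n(\theta_r)=0,\qquad g_n(\theta_r+\beta)=1, \tag{3}$$

and put $A_n=g_n(\theta_p)-g_n(\theta_p-\alpha)$.

*Step 1: $A_n$ grows linearly.* Let one person rise from $\theta_p-\alpha$ to $\theta_p$ while all others fall from $\theta_r+\beta$ to $\theta_r$. Minimal non-aggregation gives $A_n\ge n-1$.

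If $n-1\ge\lambda n$, ratio aggregation applies to one loser at $x$ and $n-1$ gainers at $y$. With concavity, it gives

$$\delta g_n'(x)\le g_n(x)-g_n(x-\delta)\le(n-1)[g_n(y+\gamma)-g_n(y)]\le n\gamma g_n'(y) \tag{4}$$

for all $x,y$. Take $x=\theta_p-\alpha$ and $y=\theta_r+\beta$. Then $A_n\le\alpha g_n'(x)$ and $g_n'(y)\le1/\beta$, so $A_n/n$ is bounded above.

*Step 2: All the functions $g_n$ lie on one line.*[^2] Fix $n\ge3$ and $k<l<m$. Suppose that $h_1=g_{kn}$, $h_2=g_{ln}$, and $h_3=g_{mn}$ are linearly independent.

All three are differentiable outside a countable set. The vectors $(h_1'(x),h_2'(x),h_3'(x))$ at the remaining points span $\mathbb R^3$. Otherwise, some nontrivial linear combination of the $h_j$ would have zero derivative almost everywhere. Being locally Lipschitz and zero at $\theta_r$, it would vanish identically.

There are therefore points of differentiability $x_1,x_2,x_3$ and numbers $z_1,z_2,z_3$ such that $\sum_i z_ih_j'(x_i)$ equals $1,-1,1$ for $j=1,2,3$, respectively. Consider the following profiles in $\mathbb R^n$:

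$$v=(x_1,x_2,x_3,0,\dots,0),\qquad u=v+\varepsilon(z_1,z_2,z_3,0,\dots,0).$$

For small $\varepsilon>0$, we have $u\succ_k v$, $v\succ_l u$, and $u\succ_m v$, contradicting single reversal.

Thus any three of $g_n,g_{2n},g_{3n},\dots$ are linearly dependent. By (3), the coefficients of a dependence sum to zero, so the three functions are collinear. The whole sequence therefore lies on an affine line $L_n$. Any two lines $L_n$ and $L_{n'}$ both contain $g_{knn'}$ for every $k$. These functions are not all equal, because $A_{knn'}\to\infty$. Hence all the lines coincide.

*Step 3: The threshold.* Let $g$ be a function $g_n$ for which $A_n$ is smallest. Since $A_n$ is not constant, the direction $f$ of the common line can be scaled so that $f(\theta_p)-f(\theta_p-\alpha)=1$. Then

$$g_n=g+t_nf,\qquad t_n=A_n-\min_mA_m\ge0,\qquad t_n\to\infty.$$

As the pointwise limit of $g_n/t_n$, the function $f$ is concave and nondecreasing. By (3), it vanishes at $\theta_r$ and $\theta_r+\beta$, and hence on $[\theta_r,\infty)$. It is not constant, so it has a smallest zero $\theta$ and is negative below $\theta$.

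With $a_n=t_n/n$, the function $\frac1n\sum_i g_n(u_i)$ is exactly $V^n(u)$. Step 1 gives (T1). For (T3), fix a large $n$, so that $t_n>0$ and (4) holds. By (4), $g_n'=g'+t_nf'$ is bounded above and bounded away from zero. Thus $f'$ and $g'$ are bounded above. Since $g'$ is nonincreasing and equals $g_n'$ above $\theta$, it is also bounded away from zero.

*Step 4: Condition (T2).* Suppose that $k<l$ and $t_{kn}>t>t_{ln}$ for some $t$. For small $\varepsilon>0$, put $\Delta f=f(\theta)-f(\theta-\varepsilon)>0$ and $\Delta g=g(\theta)-g(\theta-\varepsilon)$. By continuity, there is $z>\theta_r$ with $g(z)-g(\theta_r)=\Delta g+t\Delta f$. In $\mathbb R^n$, let

$$u=(\theta,\theta_r,0,\dots,0),\qquad v=(\theta-\varepsilon,z,0,\dots,0).$$

At scale $j$, the comparison has the sign of $(t_{jn}-t)\Delta f$. This is positive at $k$, negative at $l$, and positive for large $j$, contradicting single reversal. Hence $ka_{kn}=t_{kn}/n$ is nondecreasing in $k$. ∎

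Minimal non-aggregation names two levels, which may be far apart, and says nothing about those who lie between them. Proposition 3 nevertheless produces one sharp threshold. The ratio of marginal weights $g_n'(x)/g_n'(y)$ grows in proportion to $n$ when $x<\theta\le y$. It stays bounded in $n$ when $x$ and $y$ are on the same side of $\theta$. For example, the multi-threshold variant in Sakamoto (2025), with constant weights, is a total–average rule whose $\theta$ is the highest threshold. The lower thresholds are only kinks of $f$.

This source of a threshold differs from those in earlier work. Bossert et al. (2023) build a threshold into their axioms. Chambers and Ye (2024) derive one for orderings that count the people who reach it. In Nakada and Sakamoto (2024), thresholds are points of discontinuity. Here the ordering is continuous, and $\theta$ marks a change in how weights depend on population size. The associated index, $P(u)=-\frac1n\sum_i f(u_i)$, has the decomposable form studied by Foster and Shorrocks (1991). Chakravarty et al. (2006) give up replication invariance to combine total and average views within a poverty measure. In the present results, the measure remains invariant and only its weight changes.

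The remaining question is what distinguishes the formula of Sakamoto (2025, Proposition 6) within this class. A very weak informational requirement suffices.

**Minimal Invariance.** There is a map $\psi(x)=\mu x+\nu$, with $\mu>0$ and $(\mu,\nu)\ne(1,0)$, such that applying $\psi$ to every coordinate of any two profiles of the same size leaves their ranking unchanged.

**Proposition 4.** *A social ordering satisfies the axioms of Proposition 3 and minimal invariance iff it is represented on each $\mathbb R^n$ by*

$$a_n\sum_{i:\,u_i<\theta}(u_i-\theta)+\frac1n\sum_{i\in N}u_i$$

*for some $\theta\in\mathbb R$ and nonnegative weights satisfying (T1) and (T2).*

Proof. Such an ordering is a total–average rule, and it is invariant under $\psi(x)=\theta+2(x-\theta)$.

Conversely, take a total–average rule that is invariant under $\psi$. Fix $n$ with $a_n>0$, and let $h=g+na_nf$. By uniqueness in Debreu (1960), $h\circ\psi=sh+\text{constant}$ for some $s>0$. Thus $\mu h'(\psi(x))=sh'(x)$. Since $h'$ has a positive limit at $+\infty$, it follows that $s=\mu$ and $h'\circ\psi=h'$.

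If $\mu=1$, then $h'$ is monotone and periodic, and so constant. If $\mu\ne1$, then $\psi$ has a fixed point $x^*$. Every other orbit under $\psi$ and $\psi^{-1}$ runs from $x^*$ to $+\infty$ or $-\infty$. Since $h'$ is monotone and constant on orbits, it is constant on each side of $x^*$.

If a sum of concave functions is affine on an interval, so is each summand. The function $f$ is not affine on any neighborhood of $\theta$. Therefore $\mu\ne1$, $x^*=\theta$, and

$$f(x)=p\min\{x-\theta,0\},\qquad g(x)=qx+r\min\{x-\theta,0\}+\text{constant},$$

with $p,q>0$ and $r\ge0$. Dividing $V^n$ by $q$ and dropping the constant gives the stated formula with weights $(pa_n+r/n)/q$. These again satisfy (T1) and (T2). ∎

Sakamoto's weight on the shortfall is $a_n/(1+a_n)$. He takes it to be positive, while Proposition 4 allows it to vanish for finitely many $n$.

Some examples show what the assumptions contribute. Write $S_\theta(u)=\sum_i\min\{u_i-\theta,0\}$, and let $\bar u$ be the mean. Where the two principles are said to hold, they follow from slope bounds as in the sufficiency part of Proposition 3.

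First, one reversal cannot be relaxed to two. The rule

$$S_1(u)+n^{-1/2}S_2(u)+\bar u$$

satisfies all other axioms of Proposition 3. Its comparisons under replication are signs of quadratic polynomials in $\sqrt k$, so they reverse at most twice. It has two thresholds, and the compensation for a loss between levels 1 and 2 grows like $\sqrt k$. The conclusions of Propositions 1 and 3 both fail.

Rank discounting is much further from single reversal. Take the discount factor $\rho>1$ and a continuous, strictly increasing transformation $g$. The comparison of $k*u$ and $k*v$ has the sign of

$$\sum_i z^{i-1}[g(u_{[i]})-g(v_{[i]})],\qquad z=\rho^{-k}.$$

If $v$ has distinct coordinates, a choice of $u$ near $v$ makes this a positive multiple of any given polynomial of degree $n-1$. Placing one root between $\rho^{-k-1}$ and $\rho^{-k}$ for each $k=1,\dots,n-1$ produces $n-1$ reversals.

Second, without separability, the restriction to divided profiles cannot simply be removed. The rule

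$$S_1(u)+(1-1/n)\max\{u_{[1]}-1,0\}+\bar u$$

satisfies the basic axioms and continuity. Its first two terms never rank a pair in strictly opposite ways. Hence the difference in value is monotone under replication, and single reversal holds. Yet it reverses judgments between profiles in which everyone is arbitrarily rich. No index with the focus property can satisfy (2) there.

Third, neither of the two principles, nor separability, nor continuity can be dropped from Proposition 3. Each of the following rules violates only the axiom named.

- The rule $\bar u$ violates minimal non-aggregation.
- The rule $nS_1(u)+\bar u$ violates ratio aggregation.
- The rule $S_1(u)+n^{-2}\sum_{i,j}\min\{u_i,u_j\}$ violates separability.
- The rule $S_1(u)+\bar u$, with ties broken by leximin, violates continuity.

Proposition 1 still covers the last two.

# 4. Concluding Remarks

Adding total shortfall to average well-being might appear to be one convenient compromise among many. This paper shows that, under the basic axioms and single reversal, its central feature is forced on divided profiles: the ordering contains a poverty index whose weight grows in proportion to the population. With continuity and separability, the additive form itself is forced on all profiles. A planner who accepts those axioms has only to choose a threshold, two concave functions, and a sequence of weights.

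First, Sakamoto (2025) suggests confining ratio aggregation to bounded ranges of well-being. Suppose it is required only in the following form: for each bounded interval $I$, there are parameters for which it holds at all initial profiles in $I^n$, for all $n$. Then Proposition 3 holds with (T3) deleted. In the necessity proof, (4) is otherwise used only at two fixed points. In the sufficiency proof, (T3) is used only for ratio aggregation, and the required slope bounds are automatic on bounded intervals. This version admits his variant with a function $g$ that is bounded above.

Second, the results identify the structure of the trade-off but do not remove its cost. By Lemma 1(i), ratio aggregation on an unbounded domain still permits a severe loss to one person when the gains to others are large enough. Single reversal is also a substantive requirement. Anyone who wants unbounded priority across two different thresholds must reject it or another axiom of Proposition 3.

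Finally, two classification problems remain open. One concerns nonseparable orderings outside $D$, where nobody is poor or few are rich. The other concerns orderings with a bounded number of reversals greater than one. The examples above show that new behavior arises in both.

## References

Asheim, G. B. and S. Zuber (2022). Rank-discounting as a resolution to a dilemma in population ethics. In *The Oxford Handbook of Population Ethics*. Oxford University Press.

Bossert, W., S. Cato, and K. Kamaga (2023). Thresholds, critical levels, and generalized sufficientarian principles. *Economic Theory* 75, 1099–1139.

Chakravarty, S. R., R. Kanbur, and D. Mukherjee (2006). Population growth and poverty measurement. *Social Choice and Welfare* 26, 471–483.

Chambers, C. P. and S. Ye (2024). Haves and have-nots: A theory of economic sufficientarianism. *Journal of Economic Theory* 217. arXiv:2301.08666.

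Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*, 16–26. Stanford University Press.

Debreu, G. (1964). Continuity properties of Paretian utility. *International Economic Review* 5, 285–293.

Fleurbaey, M. and B. Tungodden (2010). The tyranny of non-aggregation versus the tyranny of aggregation in social choices: A real dilemma. *Economic Theory* 44, 399–414.

Foster, J. E. and A. F. Shorrocks (1991). Subgroup consistent poverty indices. *Econometrica* 59, 687–709.

Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. *Econometrica* 46, 317–330.

Kartik, N., S. Lee, and D. Rappoport (2024). Single-crossing differences in convex environments. *Review of Economic Studies* 91.

Levin, V. L. (1983). A continuous utility theorem for closed preorders on a σ-compact metrizable space. *Soviet Mathematics Doklady* 28, 715–718.

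Nakada, S. and N. Sakamoto (2024). The multi-threshold generalized sufficientarianism and level-oligarchy. Working paper.

Sakamoto, N. (2025). A class of practical and acceptable social welfare orderings that satisfy the principles of aggregation and non-aggregation: Reexamination of the tyrannies of aggregation and non-aggregation. arXiv:2501.09979.

Scanlon, T. M. (1998). *What We Owe to Each Other*. Harvard University Press.

[^2]: Kartik et al. (2024) show that single-crossing differences force a two-dimensional family of utility functions in convex environments, such as lotteries. Step 2 uses the same idea. A direct argument is given because single reversal compares only profiles of a fixed finite size, and only along multiples of that size.
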